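# A short proof of the optimality of the sequential probability ratio test, with optimal thresholds for the drift diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the Wald–Wolfowitz theorem, on which the theory of optimal two-alternative decisions of Bogacz, Brown, Moehlis, Holmes & Cohen (2006) rests. For two distinct simple hypotheses and independent, identically distributed observations, the sequential probability ratio test minimizes both expected sample sizes among tests with no larger error probabilities. The proof allows arbitrary overshoot. It builds the required error costs directly from the thresholds, so it needs neither the solution of an optimal stopping problem nor a continuity argument in the costs.

For the pure drift diffusion model with equally likely alternatives, one inequality then gives the unique optimal procedure for Bayes risk, reward rate and modified reward rate, among all procedures with finite mean decision time. An optimal threshold also exists for the reward/accuracy criterion, but it need not be unique.

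## 1. Introduction

A decision maker who samples noisy evidence must trade speed against accuracy. Bogacz et al. (2006) argue that the best tradeoff is reached by accumulating evidence up to a suitable fixed threshold. Their result has two parts. The first is the SPRT Optimality Theorem for the sequential probability ratio test (SPRT), which they quote without proof (their Appendix A.1.1). The second states that its continuous version, the drift diffusion model (DDM), has an optimal threshold for each of four criteria, at which no other procedure does better (their Sections 5.2–5.3). Both parts are proved here, apart from one uniqueness claim that turns out to be false.

### 1.1. Earlier proofs

Most of the difficulty lies in the first part. Wald & Wolfowitz (1948) attach costs to errors and observations, and show that the resulting Bayes problem is solved by some SPRT (cf. Arrow, Blackwell & Girshick, 1949). They must then show that *every* SPRT arises from some choice of costs. This requires control of the optimal thresholds as the costs vary.

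Le Cam's simplification (in Lehmann, 1959) and the treatment of Burkholder & Wijsman (1963) keep this plan. Matthes (1963) carries out its second step with a mapping theorem. Lorden (1980) charges for observations under a single distribution, and derives the theorem from a characterization of optimal tests.

More direct arguments are known in special cases. If the likelihood ratio stops exactly on a threshold, the lower bound of Wald (1947) is attained (see Shiryaev, 1978; Irle, 1984). With overshoot, this approach gives optimality only up to an error term (Balsubramani, 2026). Pabbaraju, Valiant & Verma (2025) give an elementary proof for symmetric Bernoulli hypotheses and symmetric thresholds, with errors and sample sizes summed over the hypotheses.

The present proof takes error costs and concavity from the classical work, and the use of one hypothesis at a time from Lorden. Its closing submartingale argument is standard (Chow, Robbins & Siegmund, 1971). The step that is new, to my knowledge, is the construction of the costs from the thresholds.

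### 1.2. Overview of the article

Section 2 defines the problems. Section 3 states the theorem for the SPRT and explains its proof. Section 4 does the same for optimal thresholds, and Section 5 treats reward rate under unequal prior probabilities. Section 6 compares the arguments with earlier ones. Complete proofs are in Appendix A, where Section A.1 alone proves the SPRT Optimality Theorem.

## 2. Background

### 2.1. The decision problem

Under hypothesis $H_i$ ($i=1,2$), the observations $y_1,y_2,\dots$ are independent with density $p_i$ relative to a common measure. The two distributions are distinct, and nothing else is assumed about them. Write $P_i$ and $E_i$ for probability and expectation under $H_i$.

A *test* consists of a stopping time $T\in\{0,1,\dots,\infty\}$ and, if $T<\infty$, a choice of hypothesis based on the data up to time $T$. It may use auxiliary randomness that is independent of the data and has the same law under both hypotheses. Its error probabilities are $P_i(T<\infty,\ H_i\text{ rejected})$.

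Let $p_{in}=p_i(y_1)\cdots p_i(y_n)$ and $L_n=p_{1n}/p_{2n}\in[0,\infty]$, with $L_0=1$. Given thresholds $0<Z_2<1<Z_1<\infty$, the SPRT stops at

$$N=\inf\{n:\ L_n\notin(Z_2,Z_1)\}. \tag{2.1}$$

It accepts $H_1$ if $L_N\ge Z_1$, and $H_2$ if $L_N\le Z_2$.

### 2.2. The drift diffusion model

In continuous time the evidence obeys

$$dx=\theta A\,dt+c\,dW,\qquad x(0)=0. \tag{2.2}$$

Here $A,c>0$ are known, $W$ is a Wiener process, and $\theta=\pm1$ is independent of $W$. Except where stated, the two signs are equally likely.

A *procedure* observes $x$, possibly uses independent randomness, stops at a stopping time $T$, and reports $d=\pm1$. Its error rate is $\mathrm{ER}=P(d\ne\theta)$. Its mean decision time is $\mathrm{DT}=E(T)$, which is always assumed finite.

The DDM with threshold $z$ stops when $|x|$ first equals $z$ and reports the sign of $x$. For $z=0$ it guesses at once. Thresholds will be measured by $u$, where

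$$u=2Az/c^2,\qquad \kappa=2A^2/c^2. \tag{2.3}$$

In the notation of Bogacz et al., $u=2\tilde a\tilde z$ and $\kappa=2\tilde a$.

### 2.3. Criteria for optimality

Let $D_0>0$ be the sum of the non-decision time and the intertrial delay. Let $D_p\ge0$ be the extra delay after an error, and put $D_{total}=D_0+D_p$. Let $q>0$ be the weight placed on accuracy. Up to positive constant factors, the four criteria are

$$\mathrm{BR}=\mathrm{DT}+q\,\mathrm{ER},\qquad \mathrm{RR}=\frac{1-\mathrm{ER}}{\mathrm{DT}+D_0+D_p\mathrm{ER}},$$

$$\mathrm{RR_m}=\frac{1-\mathrm{ER}-q\,\mathrm{ER}}{\mathrm{DT}+D_0},\qquad \mathrm{RA}=\frac{1-\mathrm{ER}}{\mathrm{DT}+D_0}-\frac{q\,\mathrm{ER}}{D_0}.$$

Bayes risk (BR) is minimized. Reward rate (RR), modified reward rate ($\mathrm{RR_m}$) and reward/accuracy (RA) are maximized.

## 3. Fastest decisions for fixed accuracy

**SPRT Optimality Theorem** (Wald & Wolfowitz, 1948). *In the setting of Section 2.1, let the SPRT have error probabilities $\alpha_1,\alpha_2$. Then $E_1(N)$ and $E_2(N)$ are finite, and every test with error probabilities $\alpha_1'\le\alpha_1$ and $\alpha_2'\le\alpha_2$ satisfies*

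$$E_1(T)\ge E_1(N)\qquad\text{and}\qquad E_2(T)\ge E_2(N).$$

As in Burkholder & Wijsman (1963), the competing test need not have finite expected sample sizes.

To see the idea, let $r=p_1(y_1)/p_2(y_1)$. With error costs $b_1,b_2$, the usual dynamic programming equation is

$$V(\ell)=\min\{\,b_1\ell,\ \ 1+E_2V(\ell r),\ \ b_2\,\}. \tag{3.1}$$

The three terms correspond to accepting $H_2$, sampling again, and accepting $H_1$. One wants the minimum to switch between them at the given points $Z_2$ and $Z_1$.

The classical approach solves the problem for fixed costs and then searches over the costs. Here Equation 3.1 is iterated from $V=0$, and *at every step the costs are reset so that the switches occur at $Z_2$ and $Z_1$*. Concavity makes this possible, and the iterates increase. Their limit supplies $V$, $b_1$ and $b_2$ together (Appendix A.1).

## 4. Optimal thresholds

Put $g(u)=e^u-1+u$.

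**Optimal Threshold Theorem.** *In the setting of Sections 2.2–2.3, with equally likely alternatives:*

*(i) Every procedure with $\mathrm{ER}\le\frac12$ has the same ER as a DDM whose DT is no larger. That DDM is therefore at least as good for any reward that is a function of ER and DT and is nonincreasing in DT.*

*(ii) Each of BR, RR and $\mathrm{RR_m}$ has exactly one optimal procedure, up to null events. It is the DDM whose threshold is the unique positive root of*

$$g(u)-g(-u)=\kappa q\qquad\text{for BR}, \tag{4.1}$$

$$g(u)=\kappa D_{total}\qquad\text{for RR}, \tag{4.2}$$

$$g(u)+q\,g(-u)=\kappa(1+q)D_0\qquad\text{for }\mathrm{RR_m}. \tag{4.3}$$

*(iii) RA is maximized over all procedures by a DDM with positive threshold. If $\kappa D_0\ge3$, this threshold is unique for every $q$. For any fixed $\kappa D_0$, it is unique for all but countably many $q$. If $\kappa D_0\le\frac12$, there is a $q$ with at least two optimal thresholds.*

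Equation 4.1 is due to Edwards (1965). Equations 4.2 and 4.3 are the conditions of Bogacz et al. (their Equations 5.11 and A.84).

Bogacz et al. also assert uniqueness for RA without restriction, because RA is the sum of a single-peaked function and a monotone one (their Section 5.2.2). Such a sum can have two peaks, and part (iii) shows that the unrestricted assertion is false. It does hold for their reference parameters, which give $\kappa D_0\approx37$.

The proof (Appendix A.2) rests on one inequality. For every $u>0$ and every procedure,

$$\kappa\,\mathrm{DT}+g(u)\,\mathrm{ER}+g(-u)(1-\mathrm{ER})\ge0, \tag{4.4}$$

with equality exactly for the DDM with threshold $u$. This is a tangent-line form of Wald's (1947) lower bound. The criteria in part (ii) have straight level curves in the (ER, DT) plane, so it suffices to choose $u$ to make the tangent line a level curve. This treatment of ratios is familiar from fractional programming (Dinkelbach, 1967).

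## 5. Biased decisions

Suppose that $P(\theta=1)=\Pi\in(0,1)$ with $\Pi\ne\frac12$, and that ER and DT are averaged over this prior. Following Edwards (1965), shift $x$ so that it starts at $x_0$, where

$$x_0=\frac{c^2}{2A}\log\frac{\Pi}{1-\Pi},\qquad u_0=\Big|\log\frac{\Pi}{1-\Pi}\Big|,\qquad m_0=|2\Pi-1|\,u_0.$$

If $\kappa D_{total}>g(u_0)+m_0$, the unique procedure maximizing RR is the DDM started at $x_0$ whose threshold satisfies

$$g(u)+m_0=\kappa D_{total}. \tag{5.1}$$

Otherwise RR is maximized by choosing the more probable alternative immediately. This recovers Equation 6.4 of Bogacz et al. and their transition to immediate responding. Appendix A.3 proves both statements.

## 6. General discussion

The classical proof of the SPRT Optimality Theorem solves a Bayes problem, identifies its continuation region, studies how the endpoints of that region depend on the costs, and shows that they take all required values. One monotone iteration replaces those four steps. Beyond elementary facts about concave functions, it uses only the Cauchy–Schwarz inequality and monotone convergence. Finiteness of the expected sample sizes comes out of the same argument, and overshoot needs no separate treatment.

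For optimal thresholds, Bogacz et al. combine the quoted theorem with a continuum limit, first passage formulas, and a derivative calculation for each criterion. Inequality 4.4 replaces all of these for BR, RR and $\mathrm{RR_m}$, and gives existence, uniqueness and optimality among all procedures at once. Only RA, whose level curves are not straight, needs more.

These results concern free responding with a known, fixed signal strength. They do not address drift that varies between trials, or the reductions of neural network models to the DDM.

## Appendix A. Mathematical details

### A.1. Optimality of the sequential probability ratio test

#### A.1.1. Constructing the costs

Recall that $r=p_1(y_1)/p_2(y_1)$, which is finite almost surely under $P_2$.

**Lemma 1.** *There are constants $b_1,b_2>0$ and a concave function $V:[0,\infty)\to[0,\infty)$ such that, for all $\ell\ge0$,*

$$V(\ell)\le1+E_2V(\ell r),\quad\text{with equality if }Z_2\le\ell\le Z_1, \tag{A.1}$$

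$$V(\ell)\le b_1\ell,\quad\text{with equality if }\ell\le Z_2, \tag{A.2}$$

$$V(\ell)\le b_2,\quad\text{with equality if }\ell\ge Z_1. \tag{A.3}$$

*Proof.* A concave function $h:[0,\infty)\to[0,\infty)$ is nondecreasing, and $h(\ell)/\ell$ is nonincreasing. Therefore

$$h^*(\ell):=\min\Big\{\frac{h(Z_2)}{Z_2}\,\ell,\ h(\ell),\ h(Z_1)\Big\}=
\begin{cases}
\ell\,h(Z_2)/Z_2,&\ell\le Z_2,\\
h(\ell),&Z_2\le\ell\le Z_1,\\
h(Z_1),&\ell\ge Z_1.
\end{cases} \tag{A.4}$$

The first expression shows that $h^*$ is concave and $0\le h^*\le h$. The second shows that $h^*$ depends only on the values of $h$ on $[Z_2,Z_1]$, and is nondecreasing in those values.

Define

$$V_0=0,\qquad h_k(\ell)=1+E_2V_k(\ell r),\qquad V_{k+1}=h_k^*.$$

By induction, each $V_k$ is bounded, nonnegative and concave, and $V_k\le V_{k+1}$.

Since the two distributions differ, the Cauchy–Schwarz inequality gives $\rho:=E_2\sqrt r=\int\sqrt{p_1p_2}<1$. Put $K=1/\big((1-\rho)\sqrt{Z_2}\big)$. If $V_k(\ell)\le K\sqrt\ell$ for all $\ell$, then

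$$h_k(\ell)\le1+K\rho\sqrt\ell\le K\sqrt\ell\qquad\text{for }\ell\ge Z_2,$$

and hence $V_{k+1}\le(K\sqrt{\cdot}\,)^*\le K\sqrt{\cdot}$. So this bound holds for every $k$, and the $V_k$ increase to a finite concave function $V$.

By monotone convergence, the $h_k$ increase to $h(\ell)=1+E_2V(\ell r)$, which is concave and at most $1+K\rho\sqrt\ell$. Passing to the limit gives $V=h^*$. Equation A.4 now yields the lemma with $b_1=h(Z_2)/Z_2$ and $b_2=h(Z_1)$. ∎

#### A.1.2. Proof of the theorem

Under $P_2$, $L_{k+1}$ is $L_k$ times a copy of $r$ that is independent of the past. So for any test, (A.1) gives

$$E_2\big[1+V(L_{k+1})-V(L_k);\ T>k\big]\ge0,$$

with equality for the SPRT. Summing over $0\le k<n$ gives

$$V(1)\le E_2(T\wedge n)+E_2V(L_{T\wedge n}), \tag{A.5}$$

again with equality for the SPRT. As $V\ge0$, it follows that $E_2(N)\le V(1)<\infty$.

If $E_2(T)=\infty$, then $E_2(T)\ge E_2(N)$ trivially. Otherwise let $n\to\infty$ in (A.5), using $0\le V\le b_2$, and apply (A.2) and (A.3):

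$$\begin{aligned}
V(1)&\le E_2(T)+E_2V(L_T)\\
&\le E_2(T)+b_1E_2[L_T;\ H_1\text{ rejected}]+b_2P_2(H_2\text{ rejected})\\
&\le E_2(T)+b_1\alpha_1'+b_2\alpha_2'.
\end{aligned} \tag{A.6}$$

The last line follows by summing over $n$ the identity

$$E_2[L_n;\ T=n,\ H_1\text{ rejected}]=P_1(T=n,\ H_1\text{ rejected},\ p_{2n}>0).$$

For the SPRT, all three lines of (A.6) are equalities. The first is the limit of the equality in (A.5). The second uses the equality cases of (A.2) and (A.3). For the third, $p_{2n}=0$ implies $L_n=\infty$ almost surely under $P_1$, in which case the SPRT does not reject $H_1$ at time $n$.

Thus $V(1)=E_2(N)+b_1\alpha_1+b_2\alpha_2$, and

$$E_2(T)-E_2(N)\ge b_1(\alpha_1-\alpha_1')+b_2(\alpha_2-\alpha_2')\ge0.$$

Exchanging the hypotheses replaces $L_n$ by $1/L_n$ and the thresholds by their reciprocals. The test is unchanged, so the same conclusions hold for $E_1$. ∎

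The equality ranges in Lemma 1 overlap at $Z_1$ and $Z_2$. The proof therefore also covers an SPRT that continues, or randomizes, when $L_n$ lands exactly on a threshold.

### A.2. Optimal thresholds for the drift diffusion model

#### A.2.1. The basic inequality

Two standard facts about Brownian motion are used (Karatzas & Shreve, 1991, Chapter 3). Let $P_\theta$ denote probability given $\theta$, and let the stopping time $T$ have finite mean for both signs.

- *Wald's identity:* $W(T)$ is integrable and $E_\theta W(T)=0$.
- *Girsanov's formula:* $P_{-\theta}(B)=E_\theta\big[e^{-2A\theta(x(T)-x(0))/c^2};B\big]$ for every event $B$ determined by time $T$.

**Lemma 2.** *Let $u>0$. Every procedure satisfies Inequality 4.4. Equality holds if and only if the procedure is almost surely the DDM with threshold $u$, for which*

$$\mathrm{ER}=p(u):=\frac1{1+e^u},\qquad \kappa\,\mathrm{DT}=m(u):=u\,(1-2p(u)). \tag{A.7}$$

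*Proof.* Put $Y=2A\theta x(T)/c^2$ and $S=\theta d$, so that $S=1$ on correct trials. The two facts give

$$E(Y)=\kappa\,\mathrm{DT},\qquad E[e^{-Y};S=1]=\mathrm{ER},\qquad E[e^{-Y};S=-1]=1-\mathrm{ER}. \tag{A.8}$$

Since $E(S)=1-2\,\mathrm{ER}$, it follows that

$$\kappa\,\mathrm{DT}+g(u)\,\mathrm{ER}+g(-u)(1-\mathrm{ER})=E\big[e^{Su-Y}-1-(Su-Y)\big].$$

The right side is nonnegative because $e^t\ge1+t$. It vanishes exactly when $Y=Su$ almost surely, that is, when $x(T)=z\,d$.

The DDM satisfies this condition. Its stopping time $\tau$ has finite mean, since Wald's identity gives $A\,E(\tau\wedge n)\le z$ for all $n$.

Conversely, if $Y=Su$, then (A.8) gives $e^{-u}(1-\mathrm{ER})=\mathrm{ER}$ and $\kappa\,\mathrm{DT}=u(1-2\,\mathrm{ER})$. These are Equations A.7, so $E(T)=E(\tau)$. Also $|x(T)|=z$ forces $T\ge\tau$. Hence $T=\tau$ and $d$ is the sign of $x(\tau)$. ∎

Equations A.7 also hold for the immediate guess, $u=0$.

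#### A.2.2. Proof of parts (i) and (ii)

Put $w(u)=g(u)-g(-u)=2u+2\sinh u$. By Lemma 2, the DDM with threshold $u>0$ is the unique minimizer of $\kappa\,\mathrm{DT}+w(u)\,\mathrm{ER}$.

*Part (i).* The middle equation of (A.8) rules out $\mathrm{ER}=0$. So a procedure with $\mathrm{ER}<\frac12$ has $\mathrm{ER}=p(u)$ for some $u>0$, and its DT is at least that of the DDM with threshold $u$. If $\mathrm{ER}=\frac12$, take $u=0$.

*Bayes risk.* The function $w$ increases continuously from $0$ to $\infty$. Choose $u$ with $w(u)=\kappa q$. The quantity that the DDM uniquely minimizes is then $\kappa\,\mathrm{BR}$.

*Reward rates.* Both RR (with $q=0$) and $\mathrm{RR_m}$ (with $D_p=0$) have the form

$$R=\frac{1-\mathrm{ER}-q\,\mathrm{ER}}{\mathrm{DT}+D_0+D_p\mathrm{ER}}.$$

Choose $u>0$ such that

$$g(u)+q\,g(-u)=\kappa\big((1+q)D_0+D_p\big). \tag{A.9}$$

A root exists because the left side is continuous, vanishes at $0$ and tends to infinity. Put $s=\kappa D_0-g(-u)>0$. Then $g(-u)=\kappa D_0-s$ and $g(u)=\kappa(D_0+D_p)+qs$, so Inequality 4.4 reads

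$$\kappa(\mathrm{DT}+D_0+D_p\mathrm{ER})\ge s\,(1-\mathrm{ER}-q\,\mathrm{ER}).$$

Thus $R\le\kappa/s$, with equality exactly for the DDM with threshold $u$. Every positive root of (A.9) therefore gives the unique optimal procedure, so there is only one such root. ∎

#### A.2.3. Proof of part (iii)

Put $\delta=\kappa D_0$. A procedure with $\mathrm{ER}>\frac12$ has smaller RA than an immediate guess. By part (i), it therefore suffices to maximize over DDMs, for which

$$D_0\,\mathrm{RA}=f_q(u):=\frac{\delta\,(1-p(u))}{\delta+m(u)}-q\,p(u).$$

*Existence.* The function $f_q$ is continuous, is positive for large $u$, and tends to $0$. It therefore attains its maximum on $[0,\infty)$, and likewise on $[1,\infty)$. Since $f_q'(0)=(1+q)/4>0$, no maximizer is at $0$.

*Uniqueness outside a countable set.* The function $q\mapsto\max_uf_q(u)$ is convex, so it is differentiable except at countably many points. Every maximizer $u$ gives a supporting line of slope $-p(u)$. As $p$ is injective, the maximizer is unique at every point of differentiability.

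*Uniqueness for $\delta\ge3$.* We have $p'=-p(1-p)$ and $m'=1-2p+2up(1-p)=p\,(g+m)$. Hence

$$f_q'=p(1-p)(q-Q),\qquad\text{where } Q=\frac{\delta(g-\delta)}{(\delta+m)^2}.$$

Since $g'=1/p$, the derivative $Q'$ has the sign of

$$\delta+m-2m'p\,(g-\delta). \tag{A.10}$$

The bounds $p<e^{-u}$ and $t\le e^{t-1}$ give

$$0\le m'\le1+2p\cdot(u-1)<1+2e^{-2}<\tfrac43,\qquad 0\le pg=1+p\cdot(u-2)<1+e^{-3}<\tfrac98.$$

So $2m'pg<3$, and (A.10) is positive when $\delta\ge3$. Then $Q$ is strictly increasing, and $f_q$ has only one critical point.

*Failure of uniqueness for $\delta\le\frac12$.* At $u=1$ we have $g=e$, $p>0.268$, $m<0.463$ and $m'>0.855$. Thus $\delta+m<1<2m'p\,(g-\delta)$, so $Q'(1)<0$. Consequently $f_q'(1)=0$ implies $f_q''(1)>0$, and $u=1$ never maximizes $f_q$ on $[0,\infty)$.

Now consider

$$\Delta(q)=\max_{0\le u\le1}f_q(u)-\max_{u\ge1}f_q(u),\qquad q\ge0.$$

This is continuous because $|f_q-f_{q'}|\le|q-q'|$. The unique maximizer of $f_0$ satisfies $g(u)=\delta<g(1)$, so $\Delta(0)>0$. For large $q$, $f_q$ is negative on $[0,1]$, so $\Delta(q)<0$. At some $q>0$ we therefore have $\Delta(q)=0$, and $f_q$ has a global maximizer on each side of $1$. ∎

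### A.3. Biased decisions

Use the prior $\Pi$ and starting point $x_0$ of Section 5, and define $Y$ and $S$ as before. The starting point contributes to $e^{-Y}$ a factor equal to the prior probability of $-\theta$ divided by that of $\theta$. The last two equations of (A.8) are therefore unchanged, and the first becomes $E(Y)=\kappa\,\mathrm{DT}+m_0$. For $u\ge u_0$, the proof of Lemma 2 gives

$$\kappa\,\mathrm{DT}+m_0+g(u)\ge w(u)(1-\mathrm{ER}), \tag{A.11}$$

with equality exactly for the DDM with threshold $u$ started at $x_0$. For $u=u_0$, this DDM chooses the more probable alternative immediately.

Maximizing RR is the same as minimizing

$$\frac1{\mathrm{RR}}+D_p=\frac{\mathrm{DT}+D_{total}}{1-\mathrm{ER}}.$$

If $\kappa D_{total}>g(u_0)+m_0$, Equation 5.1 has a unique root $u>u_0$. By (A.11) the ratio is then at least $w(u)/\kappa$, with equality exactly for the DDM with that threshold.

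Otherwise put $\lambda=\kappa D_{total}/(g(u_0)+m_0)\le1$. Multiplying (A.11) at $u=u_0$ by $\lambda$ gives

$$\kappa(\mathrm{DT}+D_{total})\ge\lambda\,w(u_0)(1-\mathrm{ER}).$$

The immediate choice has $\mathrm{DT}=0$ and attains equality. ∎
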